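# How Much Do Direct Generalizations Reveal? Guarantees and Limits for Generalization-Aware Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware subgroup discovery scores a pattern against all of its exponentially many generalizations. The difference-based estimates that prune this search need only the direct generalizations, which omit one selector. We determine how much these reveal. Let target values lie in $[0,1]$, and let scores be weighted by relative coverage raised to a power $a\in(0,1]$. If a pattern scores $\varepsilon$ against its direct generalizations and the whole population, then it or one of its generalizations has a full score of $\Omega(\varepsilon^{\max(2,1/a)})$, whatever the numbers of instances and selectors. For $a=1$ the bound is $4e\varepsilon^2/(1+4e\varepsilon)$. The exponent is always optimal, and the leading constant is optimal for $a\ge1/2$. This constant is also a complexity threshold. For $a=1$, arbitrary selectors and no depth limit, distinguishing an optimum of at least $\varepsilon$ from one below $\min(\varepsilon,c\varepsilon^2)$ is NP-complete for $0<c<4e$ and $\Sigma_2^p$-complete for $c>4e$.

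## 1 Introduction

Subgroup discovery [8] searches for conjunctions of conditions under which a target variable is unusually high. Generalization-aware measures [2,7,10] give a conjunction credit only for the amount by which it exceeds every one of its sub-conjunctions.

Lemmerich, Becker and Puppe [9] showed how to prune the search for such patterns using the instances by which a pattern differs from its generalizations. Their score and their estimates use very different amounts of information. The score of a pattern with $k$ selectors involves $2^k-1$ generalizations. Their algorithm handles these by a levelwise search, which ran out of memory in several of their experiments. The difference-based estimates need only the $k$ *direct* generalizations. This raises the question of what is lost if the score, too, is computed only from the direct generalizations and the whole population. We call the result the *local score*.

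For an individual pattern, everything can be lost. A treatment may work better for `young ∧ non-smoker ∧ athletic` than for any two of these conditions, and yet work equally well for `young` alone. The long pattern then has a positive local score, while its full score is at most zero. However, the pattern that explains it is a new candidate for a discovery. That candidate may be explained in turn, and the effect could dissolve into many tiny steps.

We show that difference sets limit how far this can go. With target values in $[0,1]$, relative coverage, and size parameter $a$, our results are the following.

- For $a>0$, a pattern with local score $\varepsilon$ contains a pattern with full score $\Omega(\varepsilon^{\max(2,1/a)})$ (Theorem 2). For $a=1$ and $\varepsilon=0.05$, the loss is below a factor of 3 on every dataset.
- The exponent is optimal, and so is the leading constant for $a\ge 1/2$. This remains true if any fixed number of further levels of generalizations is consulted (Theorem 3).
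- With arbitrary selectors and no depth limit, improving on this exponent or constant is $\Sigma_2^p$-hard (Theorem 4). Unless the polynomial hierarchy collapses, it cannot be done in polynomial time even with free calls to a SAT solver or an exact solver for traditional subgroup discovery.

Sections 2 and 3 give definitions and earlier work. Section 4 proves the guarantee and its tightness, and Section 5 turns it into an algorithm. Section 6 establishes the complexity thresholds, and Section 7 concludes.

## 2 Background

A dataset has $N$ instances, each with a target value $tc(i)\in[0,1]$. This includes binary targets and, after rescaling, numeric ones. A set $\Sigma$ of $m$ *selectors* is given as a Boolean table. It need not be closed under negation, and different instances may have equal rows. An instance *violates* the selectors that are false for it.

A *pattern* $P\subseteq\Sigma$ covers the set $sg(P)$ of instances that violate none of its selectors. We consider only patterns that cover some instance. We write $i_P=|sg(P)|$, $w_P=i_P/N$, and $\mu_P$ for the mean target value in $sg(P)$. A proper subset $H\subset P$ is a *generalization* of $P$, with difference set $\Delta(H,P)=sg(H)\setminus sg(P)$. It is *direct* if $|P\setminus H|=1$.

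For $a\in[0,1]$ and $P\neq\emptyset$, the *full score* and the *local score* are

$$r(P)=w_P^a\Big(\mu_P-\max_{H\subset P}\mu_H\Big),\qquad \ell(P)=w_P^a\Big(\mu_P-\max\big\{\mu_\emptyset,\ \max_{s\in P}\mu_{P\setminus\{s\}}\big\}\Big).$$

Thus $r$ is the measure $r^a_{bin}$ or $r^a_{num}$ of [9], divided by $N^a$. The choices $a=1$ and $a=1/2$ correspond to weighted relative accuracy and the binomial or mean test.

More generally, $\ell_d(P)$ compares $P$ with $\emptyset$ and with all generalizations that omit at most $d$ selectors. So $r\le\ell_d\le\ell_1=\ell$. We write $r^*$ and $\ell^*$ for the largest full and local scores, and set them to $0$ if no score is positive.

The class $\Sigma_2^p$ consists of the problems solvable in NP with an NP oracle. We use the following $\Sigma_2^p$-complete problem [15,17]: given a formula $\psi(x,y)$ in conjunctive normal form with at most three literals per clause, decide whether some assignment $\xi$ to $x$ makes $\psi(\xi,\cdot)$ unsatisfiable.

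## 3 Related Work

Bayardo et al. [3] introduced the minimum improvement of a rule over all its generalizations. Later work built such comparisons into the quality function [2,7,10], and they remain in use [14]. Restricting the comparison to immediate generalizations for efficiency is an established practice, for instance in Webb's significance tests [16]. We know of no earlier bound on what this restriction loses.

The closest work is [9], from which we take the idea of reasoning about difference sets. There they give upper bounds for the specializations of a pattern. Here they give a lower bound for the best of its sub-patterns. Requiring each selector to exclude instances of its own is also the idea behind free sets [5].

Traditional supervised pattern mining is NP-hard [11], but its decision version lies in NP, and it has compact constraint programming and SMT formulations [13,1]. Bessiere et al. [4] prove NP- and coNP-hardness for several itemset tasks and use the latter to rule out single-call solver encodings. As in their reductions, we encode clauses by instances that violate a few selectors. Our hardness results lie one level higher, so they also exclude polynomially many solver calls. Mossel and Umans [12] found a similar jump between complexity classes at a precise approximation ratio for the VC dimension.

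## 4 Guarantees from Direct Generalizations

We begin with an elementary bound that depends on the pattern length. We then use difference sets to remove this dependence, and finally show that the result is tight.

In Sections 4.1–4.3, fix a pattern $P$ and a number $\varepsilon$ with $0<\varepsilon\le\ell(P)$, and put

$$p=w_P,\qquad g=\varepsilon/p^a,\qquad t=\mu_P-g.$$

The empty pattern and all direct generalizations of $P$ have mean at most $t$. Moreover $0<p\mu_P\le\mu_\emptyset\le t<1$ and $g\le1$.

### 4.1 A Guarantee Based on Pattern Length

Define the *descent* from $P$ as follows. Let $H_0=P$. As long as $\mu_{H_j}>t$, the pattern $H_j$ is nonempty, and we let $H_{j+1}$ be a generalization of $H_j$ with the largest mean. The process stops at some $H_J$ with $\mu_{H_J}\le t$, where $1\le J\le|P|$. Let

$$\rho=\max_{0\le j<J}r(H_j).$$

**Theorem 1.** *For every $a\in[0,1]$ we have $\rho\ge\varepsilon/|P|$.*

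*Proof.* By the choice of $H_{j+1}$,

$$g\le\sum_{j<J}(\mu_{H_j}-\mu_{H_{j+1}})=\sum_{j<J}r(H_j)\,w_{H_j}^{-a}\le\rho\sum_{j<J}w_{H_j}^{-a}.\tag{1}$$

In particular $\rho>0$. Since $w_{H_j}\ge p$, the right side is at most $\rho|P|p^{-a}$. □

### 4.2 Growth of Coverage along the Descent

Each selector of $P$ excludes its own set of instances with low target values. A generalization that omits many selectors readmits all these sets. To keep its mean above $t$, it must also admit many instances with high values, and so it must be large.

**Lemma 1.**

1. *If $a>0$, then $|P|\le\varepsilon^{-1/a}$.*
2. *Let $j\ge0$. If $H\subset P$ omits at least $j+1$ selectors and $\mu_H\ge t$, then $w_H\ge p+4gpj$.*

*Proof.* For a set $U$ of instances let $\operatorname{bal}(U)=\frac1N\sum_{i\in U}(tc(i)-t)$. For $s\in P$ let $\Delta_s=\Delta(P\setminus\{s\},P)$. We have $\operatorname{bal}(sg(P))=gp$ and $\operatorname{bal}(sg(P\setminus\{s\}))\le0$. Hence

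$$\operatorname{bal}(\Delta_s)\le-gp.$$

The sets $\Delta_s$ are pairwise disjoint, because an instance in $\Delta_s$ violates $s$ and no other selector of $P$. Summing over $s$ gives $|P|\,gp\le1$. Since $gp\ge g^{1/a}p=\varepsilon^{1/a}$, the first claim follows.

For the second, write $\operatorname{bal}(\Delta(H,P))=W^+-W^-$, where $W^+$ collects the positive summands and $-W^-$ the negative ones. The set $\Delta(H,P)$ contains $\Delta_s$ for each omitted selector $s$, so $W^-\ge(j+1)gp$. The assumption $\mu_H\ge t$ means $gp+W^+-W^-\ge0$, so $W^+\ge jgp$.

An instance contributes at most $t/N$ to $W^-$ or at most $(1-t)/N$ to $W^+$, and never to both. Therefore

$$w_H-p\ \ge\ \frac{W^-}{t}+\frac{W^+}{1-t}\ \ge\ \frac{jgp}{t(1-t)}\ \ge\ 4gpj.\qquad\square$$

### 4.3 The Difference-based Guarantee

**Theorem 2.** *Let $0<a\le1$, $\beta=\max(2,1/a)$, and*

$$c_a=\begin{cases}4(1-a),&\text{if }0<a\le 1/2,\\[2pt] 4a\,(2-1/a)^{-(2a-1)/(1-a)},&\text{if }1/2<a<1,\\[2pt] 4e,&\text{if }a=1.\end{cases}$$

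*If $\ell(P)\ge\varepsilon>0$, then the descent from $P$ contains a pattern $H\subseteq P$ with*

$$r(H)\ \ge\ \frac{c_a\,\varepsilon^{\beta}}{1+c_a\,\varepsilon^{\beta-1}}.$$

*Proof.* Put

$$I_a(p)=\int_p^1w^{-a}\,dw,\qquad \varphi_a(p)=p^{2a-1}I_a(p).$$

Suppose $1\le j<J$. Then $\mu_{H_1}>t$, so $H_1$ is not a direct generalization of $P$. Thus $H_j$ omits at least $j+1$ selectors, and Lemma 1 gives $p+4gpj\le w_{H_j}\le1$. As $w^{-a}$ is decreasing,

$$\sum_{j<J}w_{H_j}^{-a}\le p^{-a}+\sum_{j=1}^{J-1}(p+4gpj)^{-a}\le p^{-a}+\frac{I_a(p)}{4gp}.$$

Insert this into (1), divide by $g\rho$, and use $g=\varepsilon p^{-a}$. This gives

$$\frac1\rho\le\frac1\varepsilon+\frac{\varphi_a(p)}{4\varepsilon^2}.$$

It remains to show that the last term is at most $1/(c_a\varepsilon^\beta)$. We distinguish three cases.

1. For $a=1$, we have $\varphi_1(p)=p\ln(1/p)\le1/e=4/c_1$.
2. For $1/2<a<1$, we have $\varphi_a(p)=(p^{2a-1}-p^a)/(1-a)$. This function vanishes at $0$ and $1$, and its only critical point satisfies $p^{1-a}=2-1/a$. The value there is $p^{2a-1}/a=4/c_a$.
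3. For $a\le1/2$, we have $\varphi_a(p)\le p^{2a-1}/(1-a)$. From $g\le1$ we get $p\ge\varepsilon^{1/a}$. Hence $\varphi_a(p)\le\varepsilon^{2-1/a}/(1-a)$. □

For the two most common measures the guarantees are

$$\frac{4e\,\varepsilon^2}{1+4e\,\varepsilon}\quad(a=1),\qquad\qquad\frac{2\varepsilon^2}{1+2\varepsilon}\quad(a=1/2).$$

Cases 1 and 2, together with $\varphi_{1/2}(p)=2(1-\sqrt p)$, also show that

$$\inf_{0<p<1}\ 4/\varphi_a(p)=c_a\qquad\text{for }1/2\le a\le1.\tag{2}$$

### 4.4 Tightness

**Theorem 3.** *Fix $d\ge1$. The following hold with binary targets.*

1. *Let $1/2\le a\le1$ and $c>c_a$. For arbitrarily small $\varepsilon>0$ there are datasets in which some pattern has $\ell_d\ge\varepsilon$, but $r^*<c\varepsilon^2$.*
2. *For $0<a<1/2$ the same holds with $r^*<c'\varepsilon^{1/a}$, where $c'$ depends only on $a$ and $d$.*
3. *For $a=0$ there are datasets in which some pattern has $\ell_d$ above a fixed positive constant, while $r^*$ is arbitrarily small.*

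We prove this with a construction that will also yield the hardness results. It builds a long descent in which every step has a small score. The descent can be entered only through a satisfying assignment of a formula.

**Parameters.** Let $\psi(x,y)$ be a formula as in Section 2 with at least one $x$-variable. Let $n$ be its number of variables plus its number of clauses. Given positive integers $K<L$, $C$, and an even integer $b>0$, define

$$h_k=\lfloor L^2k^{-a}\rfloor,\qquad S_k=\sum_{j=k+1}^Lh_j,\qquad S=S_K,$$

$$M=2LS,\qquad E=11nM,\qquad G=\Big\lfloor\frac{4CKS}{Kb+E}\Big\rfloor.$$

We call the parameters *admissible* if

$$C\le K(b/2-S),\qquad G\ge1,\qquad b/2\ge\max\{L^{3-a},\,G+S\}.$$

The first condition alone implies $G\le2KS\le M$.

**Selectors.** There are two selectors $x_i,\bar x_i$ for each $x$-variable and one selector $y_i$ for each $y$-variable. In addition there are a switch $\sigma$ and selectors $z_{K+1},\dots,z_L$.

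For a pattern $P$, let $u_s=1$ if $s\notin P$, and $u_s=0$ otherwise. To the literals $x_i,\neg x_i,y_i,\neg y_i$ assign the expressions $u_{x_i},\,u_{\bar x_i},\,u_{y_i},\,1-u_{y_i}$, respectively. For a clause $\kappa$, let $\pi_\kappa$ be the product of the expressions of its literals. Put

$$A=\sum_iu_{x_i}u_{\bar x_i}+\sum_iu_{y_i},\qquad V=\sum_iu_{x_i}u_{\bar x_i}+\sum_\kappa\pi_\kappa.$$

Both take values in $\{0,\dots,n\}$. Suppose the $x$-selectors of $P$ are exactly the literals of an assignment $\xi$, and read $y_i$ as true when $y_i\in P$. Then $V$ is the number of false clauses of $\psi(\xi,y)$.

**Instances.** There are four groups.

1. The *base* has $Kb$ instances, of which $K(b/2+S)$ are positive. Among them, $C$ negatives and $C+G$ positives form the *core* and violate nothing. The others violate only $\sigma$.
2. For $K<k\le L$, *block* $k$ has $b$ instances, of which $b/2+S_{k-1}-kh_k$ are positive. Exactly $G$ of its negatives violate only $z_k$. Its other instances violate exactly $z_k$ and $\sigma$.
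3. Expand $-G(1-u_\sigma)A-Mu_\sigma V$ as a multilinear polynomial. For each term $\lambda\prod_{s\in U}u_s$, add $|\lambda|$ *control instances* that violate exactly $U$. They are positive if $\lambda>0$ and negative otherwise.
4. Add $M\cdot V(\emptyset)$ positives that violate every selector.

Admissibility and $kh_k\le L^{3-a}$ ensure that groups 1 and 2 exist. Groups 3 and 4 together have at most $2nG+8nM+nM\le E$ instances. Hence $Lb\le N\le Lb+E$.

Define the *surplus* of a set as its number of positives minus its number of negatives. The surplus of the control instances covered by a pattern equals the value of the polynomial in step 3. Since $kS_k-(k-1)S_{k-1}=S_{k-1}-kh_k$, we also have:

$$\text{the base and blocks }K+1,\dots,k\text{ together have size }kb\text{ and mean }\tfrac12+S_k/b.\tag{3}$$

As $S_L=0$, and group 4 cancels the total surplus of group 3, it follows that $\mu_\emptyset=1/2$.

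Call a pattern a *peak* if it contains $\sigma$, all $y_i$, all $z_k$, and at least one of $x_i,\bar x_i$ for each $i$. Let $T_\xi$ be the peak whose $x$-selectors are exactly the literals of $\xi$. With the core size $B=2C+G$, put

$$\varepsilon_0=\Big(\frac BN\Big)^a\frac G{2B},\qquad\eta=\frac{L^{2-a}}b.$$

**Lemma 2.** *For admissible parameters the following hold.*

1. *Every peak $P$ covers exactly the core, so $w_P^a(\mu_P-1/2)=\varepsilon_0$.*
2. *Every other nonempty pattern has $r\le\eta$.*
3. *If $H\subset T_\xi$ and $\mu_H>1/2$, then $\sigma\notin H$, and the $y$-selectors of $H$ give a satisfying assignment of $\psi(\xi,\cdot)$.*
4. *If $\psi(\xi,\cdot)$ is satisfiable for every $\xi$, then $r^*\le\eta$. Otherwise $\varepsilon_0\le r^*\le\max(\varepsilon_0,\eta)$.*

*Proof.* A pattern with surplus at most $0$ has $r\le0$, by comparison with $\emptyset$.

First let $\sigma\in P$. Then $P$ covers the core, $G$ negatives for each omitted $z_k$, $GA$ negative control instances, and nothing else. Its surplus is $G(1-A-\sum_ku_{z_k})$. This is positive exactly for peaks, and part 1 follows.

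Now let $P\ne\emptyset$ and $\sigma\notin P$. Then $P$ covers the base, the complete blocks $k$ with $z_k\notin P$, and control instances of surplus $-MV$. The base and each block have mean at most $1/2+S/b$, so together they contribute a surplus of at most $(2S/b)Lb=M$. A positive surplus therefore requires $V=0$. By (3), it also requires that $P$ contain some $z_k$.

Assume both conditions, and let $k$ be the least index with $z_k\in P$. Then $sg(P)$ consists of the set in (3) for $k-1$, some blocks $j>k$, and control instances of surplus zero. Each nonempty part has mean at most $1/2+S_{k-1}/b$. Hence

$$\mu_P\le\tfrac12+S_{k-1}/b,\qquad i_P+b\ge kb.$$

Since $V=0$, the pattern $P\setminus\{z_k\}$ contains an $x$-selector and is nonempty. Its difference set with $P$ is therefore exactly block $k$. The mean of that block is at least $\mu_P-kh_k/b$. Consequently

$$r(P)\le\Big(\frac{i_P}N\Big)^a\frac{kh_k}{i_P+b}\le\frac{(i_P+b)^{a-1}kh_k}{N^a}\le\frac{(kb)^{a-1}kh_k}{(Lb)^a}\le\eta.$$

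This proves part 2.

No proper subset of $T_\xi$ is a peak. So a pattern $H$ as in part 3 omits $\sigma$ and has $V=0$. It thus contains all literals of $\xi$, and its $y$-selectors satisfy $\psi(\xi,\cdot)$. This proves part 3.

If some $\psi(\xi,\cdot)$ is unsatisfiable, parts 1 and 3 give $r(T_\xi)=\varepsilon_0$. Parts 1 and 2 give $r^*\le\max(\varepsilon_0,\eta)$.

If every $\psi(\xi,\cdot)$ is satisfiable, take any peak $P$ and choose $\xi$ with $T_\xi\subseteq P$. Let $H\subset P$ consist of the literals of $\xi$, the true $y$-variables of a satisfying assignment, and all $z_k$. It covers the base and at most $E$ control instances of surplus zero. Therefore

$$\mu_H-\frac12\ \ge\ \frac{KS}{Kb+E}\ \ge\ \frac G{4C}\ \ge\ \frac G{2B}\ =\ \mu_P-\frac12.$$

So every peak has $r\le0$, and part 2 gives $r^*\le\eta$. □

We use two choices of parameters.

**Lemma 3.** *Let $a\in[0,1]$.*

*(I) Fix a rational $p\in(0,1)$. Let $L\ge n^2$ be such that $K=pL$ is an integer, and put $b=(4K+2)S$ and $C=2K^2S$. These parameters are admissible for large $L$. As $L\to\infty$, uniformly in $\psi$,*

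$$\varepsilon_0\to0,\qquad\frac\eta{\varepsilon_0^2}\to\frac4{\varphi_a(p)},\qquad\frac{m\eta}{\varepsilon_0}\to\frac{1-p}{p^aI_a(p)}\le\frac1p.$$

*(II) Let $L=2K\ge10$, $b=8nS$ and $C=13nS$. These parameters are admissible, with $\varepsilon_0\ge L^{-a}/(64n)$ and $\eta<1/L$.*

*For fixed rational $a$, both datasets can be built in time polynomial in $n$ and $L$.*

*Proof.* (I) We have $C=K(b/2-S)$, and so $G+S\le(2K+1)S=b/2$. A Riemann sum gives $S\sim I_a(p)L^{3-a}$, so $b/2\ge L^{3-a}$ for large $L$. Also $E/(Kb)=O(n/L)=O(L^{-1/2})$. It follows that

$$G\sim2KS,\qquad B\sim4K^2S,\qquad N\sim4KLS,\qquad m\sim(1-p)L.$$

In particular $G\ge1$ for large $L$, and

$$\varepsilon_0\sim\frac{p^{a-1}}{4L},\qquad\eta\sim\frac1{4pI_a(p)L^2}.$$

The limits follow. The last inequality uses $I_a(p)\ge1-p$ and $p^a\ge p$.

(II) Here $S\ge K\lfloor L^{2-a}\rfloor\ge L^{3-a}/4$. Also $Kb+E=52nKS$, so $G=S$. Admissibility follows from $b/2\ge4S$ and $K(4n-1)\ge13n$. Further, $26nS\le B\le27nS$ and $N\le30nLS$. Hence

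$$\varepsilon_0\ge\Big(\frac{26}{30L}\Big)^a\frac1{54n}\ge\frac{L^{-a}}{64n},\qquad\eta=\frac{L^{2-a}}{8nS}\le\frac1{2nL}.$$

In both cases $S\le L^3$, so all instance counts are polynomially bounded. □

*Proof of Theorem 3.* Take $\psi=\neg y_1\wedge\dots\wedge\neg y_d$ with one unused $x$-variable, so that $n=2d+1$. By Lemma 2(4), $r^*\le\eta$. By Lemma 2(3), a generalization of $T_\xi$ with mean above $1/2$ omits the $d+1$ selectors $\sigma,y_1,\dots,y_d$. Hence $\ell_d(T_\xi)=\varepsilon_0$.

For part 1, use (2) to pick a rational $p$ with $4/\varphi_a(p)<c$, and apply choice (I) with $\varepsilon=\varepsilon_0$. For parts 2 and 3, apply choice (II) with $\varepsilon=L^{-a}/(64n)$. Then $r^*<1/L$, and $1/L=(64n\varepsilon)^{1/a}$ when $a>0$. □

## 5 Algorithm

Theorem 2 yields a two-phase method.

The first phase maximizes $\ell$ by depth-first search. Evaluating a pattern $P$ needs the statistics of at most $|P|+2$ patterns, so no earlier levels have to be stored.

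The difference-based estimates of [9, Theorems 2 and 3] remain valid for this search. Their proofs start from patterns $P''\subset P'\subseteq P$. They compare a specialization $Q\supset P$ with a single generalization whose difference set lies in $\Delta(P'',P')$. For any $s\in P'\setminus P''$ we have

$$\Delta(Q\setminus\{s\},Q)\subseteq\Delta(P'',P').$$

That generalization can therefore be chosen to be direct, and the same estimates bound $\ell(Q)$.

If $\ell^*=0$, then $r^*=0$. Otherwise the second phase follows the descent from the pattern $P$ found, with $\varepsilon=\ell^*$, and returns its best member $H$. Plain enumeration inspects fewer than $2^{|P|+1}$ patterns in this phase. By Theorem 2, for $a>0$,

$$r(H)\le r^*\le\ell^*\le\Big(1+\frac{(\ell^*)^{1-\beta}}{c_a}\Big)\,r(H).\tag{4}$$

**Table 1.** Upper bounds on $r^*/r(H)$ from (4), valid for every dataset.

| $\ell^*$ | 0.1 | 0.05 | 0.02 | 0.01 |
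|---|---|---|---|---|
| $a=1$ | 1.92 | 2.84 | 5.60 | 10.20 |
| $a=1/2$ | 6 | 11 | 26 | 51 |

The method uses polynomial memory, although its worst-case time is exponential. For fixed rational $a$ and rational targets, each maximization can instead be carried out by binary search with an NP oracle. The method then runs in polynomial time. For $a\ge1/2$ it returns a full score of at least $(c_a-o(1))(r^*)^2$ as $r^*\to0$.

## 6 Worst-Case Evaluation

Theorem 3 concerns local scores only. We now show that other efficient methods cannot improve the guarantee either.

Fix a rational $a\in[0,1]$. For a positive function $f$, the problem $\mathrm{Gap}(f)$ receives a dataset with rational targets and a rational $\varepsilon\in(0,1]$. It is promised that either $r^*\ge\varepsilon$ or $r^*<\min(\varepsilon,f)$, and the task is to decide which holds. The pattern length is unrestricted.

**Theorem 4.** *The complexity of $\mathrm{Gap}(f)$ is as follows, where $c$ and $\gamma$ are constants. All hardness results hold for binary targets.*

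| Size parameter | $f$ | NP-complete | $\Sigma_2^p$-complete |
|---|---|---|---|
| $1/2\le a\le1$ | $c\,\varepsilon^2$ | $0<c<c_a$ | $c>c_a$ |
| $0<a<1/2$ | $\varepsilon^\gamma$ | $\gamma>1/a$ | $1\le\gamma<1/a$ |
| $a=0$ | $\varepsilon^\gamma$ | – | every $\gamma\ge1$ |
| $0\le a\le1$ | $c\,\varepsilon/m$ | $0<c\le1$ | $c>1$ |

*In particular, deciding whether $r^*\ge\varepsilon$ is $\Sigma_2^p$-complete for every rational $a\in[0,1]$.*

*Proof. Membership in $\Sigma_2^p$.* The statement $r^*\ge\varepsilon$ says that there is a nonempty $P$ such that all $H\subset P$ satisfy $w_P^a(\mu_P-\mu_H)\ge\varepsilon$. Since $a$ is a fixed rational, this inequality can be checked exactly in polynomial time.

*Membership in NP.* Consider an entry of the third column. By Theorems 1 and 2, there is a constant $\varepsilon_1>0$ such that, for $\varepsilon\le\varepsilon_1$, the inequality $\ell^*\ge\varepsilon$ implies $r^*\ge f$. In the last row we can take $\varepsilon_1=1$.

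For $\varepsilon\le\varepsilon_1$, the promise makes $r^*\ge\varepsilon$ equivalent to $\ell^*\ge\varepsilon$, which a single pattern certifies. For $\varepsilon>\varepsilon_1$ we have $a>0$, and Lemma 1(1) bounds the length of every pattern with $r\ge\varepsilon$ by a constant. Enumeration then takes polynomial time.

*NP-hardness.* Let $\psi(y)$ be a 3-CNF formula. Use the selectors $y_i$ and one additional selector, so that every assignment is represented by a nonempty pattern. Take one positive instance that violates nothing, and control instances for the polynomial $-\sum_\kappa\pi_\kappa$. Add instances that violate every selector until $\mu_\emptyset=1/2$.

A nonempty pattern now has surplus $1$ minus the number of false clauses. If $\psi$ is unsatisfiable, then $r^*=0$. Otherwise, an inclusion-minimal pattern $P$ of positive surplus has $r(P)=w_P^a/(2i_P)\ge1/(2N)$. We take $\varepsilon=1/(2N)$.

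*$\Sigma_2^p$-hardness.* Apply the construction of Section 4.4 to $\psi(x,y)$. By Lemma 2(4), it suffices to choose $L$ polynomial in $n$ and a rational $\varepsilon\le\varepsilon_0$ such that $\eta<\min(\varepsilon,f)$.

For the first row, use choice (I) with $4/\varphi_a(p)<c$, which is possible by (2). For the last row, use choice (I) with $1/p<c$. In both cases let $L$ be the least multiple of the denominator of $p$ that exceeds $n^2$ and a sufficiently large constant. Compute a rational $\varepsilon\in[(1-1/L)\varepsilon_0,\varepsilon_0]$. The limits in Lemma 3 give the required inequality.

For the middle rows we have $a\gamma<1$. Fix a positive integer $q$ such that $aq$ is an integer and $(aq+1)\gamma\le q$. Use choice (II) with $L=(64n)^q$ and $\varepsilon=(64n)^{-aq-1}$. Then $\varepsilon\le\varepsilon_0$ and $\eta<1/L\le\varepsilon^\gamma\le\varepsilon$. □

One might hope to do better by calling a solver more often, or by choosing more carefully which generalizations to compare with. Neither improves the constant.

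**Corollary 1.** *Let $a\in[1/2,1]$ be rational and let $c>c_a$.*

1. *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle returns a pattern with $r\ge c(r^*)^2$ on all datasets with sufficiently small $r^*>0$.*
2. *Let $\Gamma$ be a polynomial-time procedure that maps a dataset and a nonempty pattern to a nonempty list of its generalizations. Let $r_\Gamma$ be the score against this list. Unless $\mathrm P=\mathrm{NP}$, Theorem 3(1) also holds with $r_\Gamma$ in place of $\ell_d$.*

*Proof.* By decreasing $c$ we may assume that it is rational.

For part 1, consider the reduction for the first row of Theorem 4. It has $r^*\le\max(\varepsilon_0,\eta)$, which is below any prescribed constant once $L$ is large. Run the supposed algorithm, and use one oracle call to test whether its output is a pattern with $r\ge c\varepsilon^2$. This decides a $\Sigma_2^p$-complete problem.

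For part 2, suppose that $r_\Gamma(P)\ge\varepsilon$ implies $r^*\ge c\varepsilon^2$ for all binary datasets and all sufficiently small $\varepsilon$. Given a 3-CNF formula $\psi(y)$, add an unused $x$-variable. Apply choice (I), with $L$ polynomial in $n$, so that $\varepsilon_0$ is sufficiently small and $\eta<c\varepsilon_0^2$.

If $\psi$ is satisfiable, then $r^*\le\eta$, and hence $r_\Gamma(T_\xi)<\varepsilon_0$. The list for $T_\xi$ then contains a pattern with mean above $1/2$. By Lemma 2(3), this pattern gives a satisfying assignment. Testing the assignments on the list therefore decides satisfiability in polynomial time. □

## 7 Conclusions

Direct generalizations can misjudge an individual pattern completely. For $a>0$, however, they and the population mean determine the best generalization-aware score up to a power that does not depend on the size of the dataset. The optimal exponent is $\max(2,1/a)$, so the binomial test is the point at which the behavior changes. For $a\ge1/2$ we also determined the optimal leading constant, at which the approximation problem passes from NP-complete to $\Sigma_2^p$-complete.

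These are worst-case results, and we have not measured the method of Section 5 on real data. The hard datasets use long patterns and small scores, and with a fixed depth limit the exact problem is polynomial. We leave open the optimal constant for $a<1/2$ and the complexity exactly at $c=c_a$.
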